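# Hardness of Delta-Matroid Matching beyond Nonnegative Diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a square matrix $L$, let $\mathcal F(L)$ consist of the index sets of its nonsingular principal submatrices. Kakimura and Takamatsu proved that $\mathcal F(L)$ is a projected linear delta-matroid whenever $L$ is the sum of a skew-symmetric matrix and a nonnegative diagonal matrix. They also solved bipartite matching in polynomial time with this constraint on one vertex side.

This paper shows that both conclusions break down when one diagonal entry is negative and the others are positive, even if $\mathcal F(L)$ is required to remain a simultaneous delta-matroid. The bipartite matching problem is then NP-hard. Under the Exponential Time Hypothesis, it cannot be solved for matrices of order $N$ in $2^{o(N)}$ time, up to polynomial factors. Without any complexity assumption, we construct such matrices for which $2^{\Omega(N)}$ projected linear delta-matroids, over arbitrary fields, are needed to express $\mathcal F(L)$ as a union. Both bounds are optimal up to the constant in the exponent.

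**Keywords:** constrained matching, simultaneous delta-matroid, principal minor, NP-hardness, Pfaffian

## 1 Introduction

Let $G=(V^+,V^-;E)$ be a bipartite graph and $\mathcal F$ a family of subsets of $V^-$. We consider the problem of finding a largest matching whose set of end vertices in $V^-$ lies in $\mathcal F$. If $\mathcal F$ consists of the independent sets of a matroid, this is an instance of matroid intersection. If $\mathcal F$ is a delta-matroid, it is the *bipartite delta-matroid matching problem* of Kakimura and Takamatsu [11].

A nonempty family $\mathcal F$ is a *delta-matroid* [2] if, for all $F,F'\in\mathcal F$ and $u\in F\triangle F'$, some $v\in F\triangle F'$ satisfies $F\triangle\{u,v\}\in\mathcal F$. Here $v=u$ is allowed. The delta-matroid is *simultaneous*, or *strong*, if $v$ can be chosen so that $F'\triangle\{u,v\}\in\mathcal F$ as well. See [4] for equivalent definitions.

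For a matrix $L$ with rows and columns indexed by $V$, write $L[Y]$ for its principal submatrix on $Y$, and put
$$\mathcal F(L)=\{Y\subseteq V\mid \det L[Y]\ne0\}.$$
This family is a delta-matroid when $L$ is skew-symmetric [3]. Twisting and projecting such families gives the *projected linear* delta-matroids, for which matching is tractable. Geelen, Iwata and Murota [8] solved the linear delta-matroid parity problem. Kakimura and Takamatsu [11, Theorem 5.2] solved the bipartite problem for projections without twisting. Koana and Wahlström [12] later gave a randomized polynomial-time algorithm for all graphs and all projected linear delta-matroids.

Kakimura and Takamatsu also allowed a diagonal. Call $L$ *skew-diagonal* if it is the sum of a skew-symmetric matrix and a diagonal matrix. When the diagonal is nonnegative, they showed that $\mathcal F(L)$ is projected linear and simultaneous [11, Theorems 3.3 and 3.5]. This places several scheduling constraints within the scope of their algorithms. In a related result, Cheung, Chin, Liu and Vinzant [5] obtained valuated delta-matroids from sums of a skew-symmetric matrix and a symmetric matrix of rank one.

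A negative diagonal entry can destroy the exchange axiom. One might hope that this is the only obstacle, so that the results of [11] extend to all skew-diagonal $L$ for which $\mathcal F(L)$ is a simultaneous delta-matroid. The purpose of this paper is to rule this out already for one negative entry, with all the other diagonal entries positive. For these matrices we prove two lower bounds.

- Bipartite delta-matroid matching is NP-hard. Under the Exponential Time Hypothesis (ETH), exhaustive search is optimal up to the constant in the exponent (Theorem 4.1).
- Exponentially many projected linear delta-matroids may be needed to express $\mathcal F(L)$ as a union, whereas one suffices for a nonnegative diagonal (Theorem 5.1).

If the exchange axiom is not required, two nonzero diagonal entries are enough for NP-hardness (Theorem 4.2).

The closest earlier lower bounds are those of Lovász [14] and Jensen and Korte [10] for matroid matching, which were transferred to the bipartite problem in [11, Theorem 6.1]. Their instances are described by an oracle or a combinatorial rule. Ours follow the same pattern: all sets are feasible except for some that are compatible with a fixed pairing. The new point is that one matrix can realize this pattern for any Boolean formula, although exponentially many of its minors may have to vanish while all the others stay nonzero. We know of no earlier hardness result for matching with simultaneous delta-matroids given by principal minors.

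The construction starts from the switch of Fortune, Hopcroft and Wyllie [7], which turns a formula into a question about a walk. We describe the walk by a linear system and couple this system with its transpose. In the minors compatible with the pairing, everything cancels except a product of two coordinates. A triangular transformation preserves those minors and makes all the others nonzero. Finally, we border the matrix so that its symmetric part becomes diagonal, without creating further zero minors.

Section 2 collects preliminaries, and Section 3 constructs the matrices. Sections 4 and 5 prove the two lower bounds. Section 6 compares several related classes of matrices.

## 2 Principal minors and delta-matroids

### 2.1 Determinants and Pfaffians

Matrices are rational unless another field is mentioned. Skew-symmetric matrices have zero diagonal in every characteristic. The empty matrix has determinant and Pfaffian $1$, and a skew-symmetric matrix of odd order has Pfaffian $0$.

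The *symmetric part* of $M$ is $(M+M^\top)/2$. We call $M$ *positive definite* if $x^\top Mx>0$ for all real $x\ne0$; symmetry is not required. All principal minors of such a matrix are positive, because the segment from each principal submatrix to the identity consists of nonsingular matrices.

Suppose that $M[Z]$ is nonsingular. The *principal pivot* $M*Z$ is the matrix obtained by exchanging $x_Z$ and $y_Z$ in the relation $y=Mx$. Tucker's formula [16] states that
$$\det (M*Z)[Y]=\det M[Y\triangle Z]\,/\det M[Z]. \tag{1}$$
The exchange preserves $x^\top y$, so it preserves positive definiteness. Also, $(M*Z)[V]=M[V]*Z$ whenever $Z\subseteq V$.

We use $\det K=(\operatorname{pf}K)^2$ and two standard expansions, valid over any field. For skew-symmetric $K,K'$ on $V$, we have [15, Lemma 7.3.20]
$$\operatorname{pf}(K+K')=\sum_{Z\subseteq V}\pm\operatorname{pf}K[Z]\,\operatorname{pf}K'[V\setminus Z]. \tag{2}$$
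For vectors $g_e,h_e$ of length $2k$, we have (see [13])
$$\operatorname{pf}\sum_e(g_eh_e^\top-h_eg_e^\top)=\sum_{|J|=k}\pm\det(g_e,h_e\mid e\in J). \tag{3}$$

A *projected linear delta-matroid* on $V$ is a family of the form
$$\{Y\subseteq V\mid K[(Y\triangle S)\cup Z]\text{ is nonsingular for some }Z\subseteq R\}, \tag{4}$$
where $S\subseteq V$, the set $R$ is disjoint from $V$, and $K$ is a skew-symmetric matrix on $V\cup R$ over some field.

### 2.2 Delta-matroids with missing transversals

Let $U_1,U_2$ be disjoint copies of a finite set $U$. Subscripts denote copies of elements and subsets, and each set $\{u_1,u_2\}$ is called a *pair*. For $X\subseteq U$, put
$$\tau(X)=X_1\cup(U\setminus X)_2 .$$
These are the sets that contain exactly one element of each pair. Let $C$ be a nonempty set disjoint from $U_1\cup U_2$.

**Lemma 2.1.** Let $\mathcal F$ be a family of subsets of $C\cup U_1\cup U_2$. If every subset outside $\mathcal F$ has the form $C\cup\tau(X)$, then $\mathcal F$ is a simultaneous delta-matroid.

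*Proof.* We have $\emptyset\in\mathcal F$. The symmetric difference of any two sets outside $\mathcal F$ is a union of pairs.

Let $F,F'\in\mathcal F$ and $u\in\Delta=F\triangle F'$. If $v=u$ does not work, then $|\Delta|\ge2$, and by symmetry we may assume that $B=F\triangle\{u\}\notin\mathcal F$. If $u$ is paired with an element of $\Delta$, let $v$ be that element. Otherwise let $v$ be any element of $\Delta\setminus\{u\}$.

The sets $F\triangle\{u,v\}$ and $F'\triangle\{u,v\}$ differ from $B$ in $\{v\}$ and $\Delta\setminus\{v\}$, respectively. Neither difference is a union of pairs, so both sets belong to $\mathcal F$. □

## 3 Skew-diagonal matrices with one negative diagonal entry

Let $\varphi$ be a CNF formula with $m\ge1$ occurrences of literals and no empty clause. Let $\Xi$ be the set of variables occurring in it. We identify an assignment with its set of true variables. This section proves the following theorem.

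**Theorem 3.1.** From $\varphi$ one can construct in polynomial time a set $U\supseteq\Xi$ with $|U|=O(m)$, a set $C$ with $|C|=4|U|+2$, an element $r\in C$, and a rational skew-diagonal matrix $L$ on $C\cup U_1\cup U_2$ with the following properties.

1. The entry $L_{rr}$ is negative, and all other diagonal entries are positive.
2. We have $\det L[Y]>0$ if $r\notin Y$, and $\det L[Y]\le0$ if $r\in Y$.
3. If $L[Y]$ is singular, then $Y=C\cup\tau(X)$ for some $X\subseteq U$.
4. The sets $X\cap\Xi$ for which $L[C\cup\tau(X)]$ is nonsingular are exactly the satisfying assignments of $\varphi$.

By Lemma 2.1, property 3 makes $\mathcal F(L)$ a simultaneous delta-matroid.

### 3.1 Switching networks

A *switching network* consists of a finite set $U$ and three distinct vertices $s,a,t\in U$. Each vertex $u\ne t$ has two successors $u^0,u^1\in U$, which may coincide. The vertex $t$ has none.

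A set $X\subseteq U$ determines a walk from $s$. The walk moves from $u$ to $u^1$ if $u\in X$, and to $u^0$ otherwise. We call $X$ *accepting* if $a,t\in X$ and the walk visits both $a$ and $t$. A walk that reaches $t$ is a simple path, since a repeated vertex would trap it in a cycle.

The next lemma is the reduction of Fortune, Hopcroft and Wyllie [7]. We include its proof because we need the correspondence between solutions.

**Lemma 3.2.** One can construct in polynomial time a switching network with $U\supseteq\Xi$ and $|U|=O(m)$ such that $\{X\cap\Xi\mid X\text{ accepting}\}$ is the set of satisfying assignments of $\varphi$.

*Proof.* Take vertices $p_0,\dots,p_m,q_0,\dots,q_m$ and $a$. Put $s=p_0$, and add the arcs $p_m\to a\to q_m$. For each occurrence $j\in\{1,\dots,m\}$ and each $i\in\{0,1\}$, take vertices $\alpha_j^i,\beta_j^i,\gamma_j^i$ and arcs
$$p_{j-1}\to\alpha_j^i\to\beta_j^i\to p_j,\qquad q_j\to\beta_j^{1-i}\to\gamma_j^i\to q_{j-1}. \tag{5}$$
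Add also the arc $\gamma_j^i\to\alpha_j^i$, which we call *passage* $(j,i)$.

Next build a *formula graph* from $q_0$ to $t$. It consists of an initial arc followed by blocks in series, one for each variable and one for each clause.

- The block of a variable $x$ starts at a vertex named $x$ and has two parallel routes. Route $b\in\{0,1\}$ runs through the passages $(j,0)$ of all occurrences made false by $x=b$. Its first arc leads to the successor $x^b$.
- The block of a clause has one route for each of its occurrences $j$. This route runs through passage $(j,1)$. A binary tree at the start of the block keeps the out-degrees at most two.

Every passage appears once in the formula graph. The whole digraph has $O(m)$ vertices, and every vertex other than $t$ has one or two successors. It therefore defines a switching network.

Let $P$ be a simple $s$–$t$ path through $a$. Then $p_m$ precedes $q_m$ on $P$. Suppose that $p_j$ precedes $q_j$, where $j\ge1$. The predecessor of $p_j$ is $\beta_j^i$ for some $i$. The predecessor of $\beta_j^i$ cannot be $q_j$, so it is $\alpha_j^i$. Since $P$ cannot revisit $\beta_j^i$, $p_j$ or $\alpha_j^i$, it continues from $q_j$ through $\beta_j^{1-i}$ and $\gamma_j^i$ to $q_{j-1}$. Hence the predecessor of $\alpha_j^i$ is not $\gamma_j^i$, and it must be $p_{j-1}$.

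By downward induction, the part of $P$ from $s$ to $q_0$ consists of $p_m\to a\to q_m$ and the two paths (5) for one value $i=i(j)$ for each $j$. It uses all the vertices $p_j,q_j,\beta_j^0,\beta_j^1$. The rest of $P$ thus lies in the formula graph and avoids every passage $(j,i(j))$.

Conversely, suppose that a $q_0$–$t$ path in the formula graph uses at most one of the passages $(j,0),(j,1)$ for each $j$. Choosing an unused passage $(j,i(j))$ for each $j$ extends it to a simple $s$–$t$ path through $a$.

Such a path in the formula graph is precisely an assignment together with a true occurrence in each clause. Finally, every simple $s$–$t$ path is the walk of some $X$, and adding $a$ and $t$ to $X$ does not change the walk. □

We now express acceptance by a linear system.

**Lemma 3.3.** Given a switching network and a rational $0<\delta<1$, one can compute in polynomial time a matrix $A$ and a vector $\rho$ on $U$, with entries of absolute value at most $\delta$, such that the following holds for every $X\subseteq U$. The matrix $(I-A)[X]$ is nonsingular, and the vector $y$ defined by
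$$(I-A)[X]\,y_X=\rho_X,\qquad y_{U\setminus X}=0 \tag{6}$$
satisfies $y_ay_t\ge0$, with strict inequality exactly when $X$ is accepting.

*Proof.* For $i\in\{0,1\}$, let $P_i$ have the unit vector $e_{u^i}$ as its column $u$ for $u\ne t$, and let column $t$ be zero. Put $\lambda=\delta/4$ and
$$A=\lambda(I-\lambda P_0)^{-1}(P_1-P_0),\qquad \rho=\lambda(I-\lambda P_0)^{-1}e_s .$$
In the maximum absolute column sum norm, $\|(I-\lambda P_0)^{-1}\|\le2$. Thus $\|A\|,\|\rho\|\le\delta<1$, which gives both the entry bounds and the nonsingularity.

Let $I_X$ be the diagonal indicator matrix of $X$. The transition matrix of the walk is $P_X=P_0+(P_1-P_0)I_X$. The vector
$$v=\sum_{k\ge0}\lambda^{k+1}P_X^ke_s$$
is nonnegative, and its support is the set of visited vertices. From $v=\lambda e_s+\lambda P_Xv$ we obtain $v=\rho+AI_Xv$. Hence $y=I_Xv$ solves (6), and the claim follows. □

### 3.2 Controlling all principal minors

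Put $V=U_1\cup U_2$, and let $r$ be a new index. We abbreviate $\{r\}\cup Y$ to $r+Y$.

**Lemma 3.4.** Given a switching network, one can compute in polynomial time a matrix $M$ on $r+V$ such that $M[V]$ is positive definite and $\det M[r+Y]\le0$ for all $Y\subseteq V$. Equality holds exactly when $Y=\tau(X)$ for a non-accepting set $X$.

*Proof.* Let $\nu=2|U|+1$ and $\delta=1/(12\cdot2^\nu\nu!)$. Take $A$ and $\rho$ from Lemma 3.3. With the blocks ordered as $r,U_1,U_2$, define
$$
H=\begin{pmatrix}0&-\mathbf 1^\top&\rho^\top\\ -\rho&I-A&O\\ -\mathbf 1&\delta e_te_a^\top&I-A^\top\end{pmatrix},\qquad
T=\begin{pmatrix}1&0&0\\0&I&\frac12I\\0&O&I\end{pmatrix},\qquad \tilde M=THT,
$$
where $\mathbf 1$ is the all-ones vector. Note that the last factor is $T$ itself, without transposition. We examine the minors of $\tilde M$ on $r+(X_1\cup X'_2)$ for $X,X'\subseteq U$.

First suppose that $X=X'$. The matrix $T$ is block diagonal with respect to $\{r\}$ and the pairs, and each block has determinant $1$. Hence $\tilde M$ and $H$ have the same minor on $r+(X_1\cup X_2)$. Let $y$ be given by (6), and let $z$ be the vector supported on $X$ with
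$$(I-A^\top)[X]\,z_X=(\mathbf 1-\delta y_ae_t)_X .$$
The Schur complement of $H[X_1\cup X_2]$ in $H[r+(X_1\cup X_2)]$ is
$$-\mathbf 1^\top y+\rho^\top z=-\mathbf 1^\top y+y^\top(\mathbf 1-\delta y_ae_t)=-\delta y_ay_t .$$
Therefore
$$\det\tilde M[r+(X_1\cup X_2)]=-\delta\,y_ay_t\,\bigl(\det(I-A)[X]\bigr)^2 . \tag{7}$$
This is negative if $X$ is accepting and zero otherwise.

Next suppose that $X\ne X'$. Replacing $A$, $\rho$ and $\delta$ by zero turns $\tilde M$ into
$$\tilde M_0=\begin{pmatrix}0&-\mathbf 1^\top&-\frac12\mathbf 1^\top\\ -\frac12\mathbf 1&I&I\\ -\mathbf 1&O&I\end{pmatrix}.$$
The matrix $\tilde M_0[X_1\cup X'_2]$ has determinant $1$ and is block diagonal with respect to the pairs. A pair with exactly one element present contributes $-1/2$ to the Schur complement at $r$. A pair with both elements present contributes
$$-\begin{pmatrix}1&\frac12\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}\frac12\\1\end{pmatrix}=0 .$$
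It follows that
$$\det\tilde M_0[r+(X_1\cup X'_2)]=-\tfrac12|X\triangle X'|\le-\tfrac12 .$$
The entries of $\tilde M_0$ have absolute value at most $1$, and those of $\tilde M-\tilde M_0$ at most $3\delta$. By the Leibniz formula, corresponding minors differ by at most
$$\nu!\,\bigl((1+3\delta)^\nu-1\bigr)\le\nu!\,2^\nu\cdot3\delta=\tfrac14 .$$
Thus
$$\det\tilde M[r+(X_1\cup X'_2)]<0\qquad(X\ne X'). \tag{8}$$

The symmetric part of $\tilde M_0[V]$ has least eigenvalue $1/2$, and the spectral norm of $\tilde M-\tilde M_0$ is at most $3\delta\nu<1/2$. Hence $\tilde M[V]$ is positive definite, and in particular $\det\tilde M[U_2]>0$.

Put $M=\tilde M*U_2$. Then $M[V]$ is positive definite. Since $\tau(X)\triangle U_2=X_1\cup X_2$, the assertion about minors follows from (1), (7) and (8). The number $\delta$ has $O(\nu\log\nu)$ bits, so the computation takes polynomial time. □

### 3.3 Making the symmetric part diagonal

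Adding indices to a matrix creates many new principal minors. The next lemma makes the symmetric part diagonal in such a way that none of the new minors vanishes.

**Lemma 3.5.** Let $M$ be a rational matrix on $r+V$ with $M[V]$ positive definite. One can compute in polynomial time a skew-diagonal matrix $L$ on $r+(V\cup W)$, where $|W|=2|V|+1$, with $L_{rr}<0$ and all other diagonal entries positive, such that for all $Y\subseteq V$ and $Z\subseteq W$:

1. $\det L[Y\cup Z]>0$;
2. $\det L[r+(Y\cup Z)]<0$ if $Z\ne W$;
3. $\det L[r+(Y\cup W)]$ is a positive multiple of $\det M[r+Y]$.

*Proof.* Write
$$M=\begin{pmatrix}\mu&f^\top\\ g&M[V]\end{pmatrix},\qquad\sigma=\frac{f+g}{2},$$
and let $Q$ be the symmetric part of $M[V]$. Put $\theta=\det Q/(3(\operatorname{tr}Q)^{|V|-1})$, so that every eigenvalue of $Q$ is at least $3\theta$. Choose a positive integer $\kappa$ of polynomial bit length with
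$$\kappa^2>|\mu|+(\|\sigma\|^2+\|g-f\|^2)/\theta ,$$
where the norms are Euclidean. Then $Q-\theta I-\sigma\sigma^\top/\kappa^2$ is positive definite. Symmetric Gaussian elimination gives a rational decomposition
$$Q-\theta I-\sigma\sigma^\top/\kappa^2=\sum_{j=1}^{|V|}2d_j\ell_j\ell_j^\top,\qquad d_j>0 .$$
By rescaling $\ell_j$, we may assume that $d_j\ge1$.

Let $W=\{0,\pm1,\dots,\pm|V|\}$. Put $\ell_0=\sigma/\kappa$, $d_0=1$, $\ell_{-j}=-\ell_j$ and $d_{-j}=d_j$. For $w\in W$, let $b_w$ be the vector with $r$-coordinate $\kappa$ and $V$-part $\ell_w$. Then
$$\sum_{w\in W}d_wb_wb_w^\top=\begin{pmatrix}\kappa^2\sum_wd_w&\sigma^\top\\ \sigma&Q-\theta I\end{pmatrix}. \tag{9}$$
For $Z\subseteq W$, define
$$M_Z=M-\sum_{w\notin Z}d_wb_wb_w^\top .$$
By (9), the symmetric part of $M_\emptyset$ is diagonal. Its entry at $r$ is negative, and its other diagonal entries equal $\theta$.

Let $B$ be the matrix with columns $b_w$, let $D=\operatorname{diag}(d_w)$, and put
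$$L=\begin{pmatrix}M_\emptyset&B\\-B^\top&D^{-1}\end{pmatrix}.$$
This matrix is skew-diagonal with the required signs. Since $L[V\cup W]$ is positive definite, assertion 1 holds. Eliminating $Z$ gives
$$\det L[r+(Y\cup Z)]=\det M_Z[r+Y]\prod_{w\in Z}d_w^{-1}, \tag{10}$$
and assertion 3 follows from $M_W=M$.

Now let $Z\ne W$, and let $J$ be the diagonal matrix that negates the $r$-coordinate. For a nonzero vector $x$ with $r$-coordinate $\xi$ and $V$-part $\eta$, we have
$$
\begin{aligned}
x^\top JM_Zx&=\Bigl(\kappa^2\sum_{w\notin Z}d_w-\mu\Bigr)\xi^2+\xi\,(g-f)^\top\eta+\eta^\top\Bigl(Q-\sum_{w\notin Z}d_w\ell_w\ell_w^\top\Bigr)\eta\\
&\ge(\kappa^2-\mu)\xi^2-\|g-f\|\,|\xi|\,\|\eta\|+\theta\|\eta\|^2>0 .
\end{aligned}
$$
The first inequality uses (9), $d_w\ge1$ and $Z\ne W$. The second follows from $4\theta(\kappa^2-\mu)>\|g-f\|^2$. Thus $JM_Z$ is positive definite, so $\det M_Z[r+Y]<0$. Assertion 2 follows from (10). □

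To prove Theorem 3.1, apply Lemmas 3.2, 3.4 and 3.5 in turn, and put $C=r+W$. The last two lemmas give properties 1 and 2. They also show that $L[Y]$ is singular exactly when $Y=C\cup\tau(X)$ with $X$ non-accepting. This gives property 3, and property 4 follows from Lemma 3.2. □

## 4 Hardness of bipartite matching

Given $C$ and $U$, let $G(C,U)$ be the following bipartite graph with $V^-=C\cup U_1\cup U_2$. For each $c\in C$, one vertex of $V^+$ is adjacent only to $c$. For each $u\in U$, one vertex of $V^+$ is adjacent only to $u_1$ and $u_2$. The subsets of $V^-$ covered by matchings of size $|V^+|$ are exactly the sets $C\cup\tau(X)$.

**Theorem 4.1.** Bipartite delta-matroid matching with constraint $\mathcal F(L)$, where the rational matrix $L$ is part of the input, is NP-hard even under all of the following restrictions.

- The matrix $L$ is skew-diagonal, with one negative diagonal entry and all the others positive.
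- The family $\mathcal F(L)$ is a simultaneous delta-matroid.
- Every component of the graph is a path with one or two edges.

Under ETH, these instances cannot be solved in time $2^{o(|V^-|)}$ times a polynomial in the input length.

*Proof.* Apply Theorem 3.1 to a 3-CNF formula $\varphi$, and take the graph $G(C,U)$. The restrictions hold by Theorem 3.1 and Lemma 2.1. By property 4 of Theorem 3.1, a feasible matching of size $|V^+|$ exists if and only if $\varphi$ is satisfiable.

The number $|V^-|=6|U|+2$ is linear in the number of clauses. ETH implies that 3-SAT cannot be solved in time subexponential in that number [9]. □

Testing every subset of $V^-$ takes $2^{|V^-|}$ times polynomial time, so the exponent has the right order.

If no exchange axiom is required, all but one of the positive diagonal entries can be dispensed with.

**Theorem 4.2.** Fix integers $k_+,k_-\ge0$. Consider maximum bipartite matching with constraint $\mathcal F(L)$ on $V^-$, where $L$ is rational and skew-diagonal with exactly $k_+$ positive and $k_-$ negative diagonal entries. Here $\mathcal F(L)$ need not be a delta-matroid. The problem is solvable in polynomial time if $k_+k_-=0$, and is NP-hard otherwise.

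*Proof.* Since $\mathcal F(L)=\mathcal F(-L)$, the first assertion follows from [11, Theorems 3.3 and 5.2]. For the second it suffices to treat $k_+=k_-=1$, because further diagonal entries can be placed on isolated vertices.

Take the network of Lemma 3.2, and take $A$ and $\rho$ from Lemma 3.3 with $\delta=1/2$. Let $U_3$ be a third copy of $U$. Let $P=(-\rho\ \ I-A)$ have rows $U_3$ and columns $r+U_1$, and regard $b_\pm=e_a\pm e_t$ as vectors on $r+U_1$. With the blocks ordered as $r+U_1,\ U_3,\ U_2,\ w_+,\ w_-$, define
$$L=\begin{pmatrix}O&-P^\top&O&b_+&b_-\\ P&O&I&0&0\\ O&-I&O&0&0\\ -b_+^\top&0&0&1&0\\ -b_-^\top&0&0&0&-1\end{pmatrix},\qquad C=\{r,w_+,w_-\}\cup U_3 .$$

Consider $L[C\cup\tau(X)]$. For $u\notin X$, the only nonzero entries in row and column $u_2$ are at $u_3$. Hence both indices can be removed without affecting singularity. Eliminating $w_+$ and $w_-$ then leaves
$$\begin{pmatrix}\Gamma&-\hat P^\top\\ \hat P&O\end{pmatrix},\qquad\Gamma=(b_+b_+^\top-b_-b_-^\top)[r+X_1],$$
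where $\hat P$ is the submatrix of $P$ with rows $X_3$ and columns $r+X_1$.

By (6), $\hat P$ has full row rank, and its kernel is spanned by $v=(1,y_X)$. The displayed matrix is therefore singular exactly when $\Gamma v$ lies in the image of $\hat P^\top$, that is, when $v^\top\Gamma v=0$. Since $v^\top\Gamma v=4y_ay_t$, the set $C\cup\tau(X)$ is feasible exactly when $X$ is accepting. The graph $G(C,U)$ completes the reduction. □

## 5 Unions of projected linear delta-matroids

A constraint that is not projected linear might still be a union of a few projected linear delta-matroids. One could then run the algorithm of [12] on each of them. We exclude this possibility unconditionally.

**Theorem 5.1.** For each $k\ge1$, one can construct in time polynomial in $k$ a rational skew-diagonal matrix $L_k$ of order $\Theta(k)$ with the following properties. One diagonal entry is negative, all the others are positive, and $\mathcal F(L_k)$ is a simultaneous delta-matroid. If $\mathcal F(L_k)$ is a union of $h$ projected linear delta-matroids, possibly over different fields, then
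$$h\ge(16/15)^k .$$

A family with one member is projected linear, so $2^N$ delta-matroids always suffice on $N$ elements.

The proof uses the following notion. Call $\Sigma\subseteq2^U$ *Pfaffian* if there are a finite set $T$ and a skew-symmetric matrix $K$ on the disjoint union $T\cup U_1\cup U_2$, over some field, such that
$$\Sigma=\{X\subseteq U\mid K[T\cup X_1\cup X_2]\text{ is nonsingular}\}.$$
The closure properties in Lemma 5.2 and the obstruction in Lemma 5.3 are Pfaffian counterparts of results of Aravind and Joglekar on read-once determinants [1, Proposition 7 and Theorem 15]. Replacing a twist by a contraction follows [12].

**Lemma 5.2.**

1. If $\mathcal G$ is a projected linear delta-matroid on $C\cup U_1\cup U_2$, then $\{X\mid C\cup\tau(X)\in\mathcal G\}$ is Pfaffian.
2. If $\Sigma$ is Pfaffian and $u\in U$, then the following families on $U\setminus\{u\}$ are Pfaffian:
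$$\{X\in\Sigma\mid u\notin X\},\qquad\{X\setminus\{u\}\mid u\in X\in\Sigma\},\qquad\{X\setminus\{u\}\mid X\in\Sigma\}.$$

*Proof.* Represent $\mathcal G$ by $K,S,R$ as in (4). Put $S'=S\triangle(C\cup U_2)$ and
$$Y_X=(C\cup\tau(X))\triangle S=(X_1\cup X_2)\triangle S' .$$
By adding to $R$ an index with zero row and column if necessary, we may assume that $|R|\equiv|S'|\equiv|Y_X|\pmod2$.

Let $\Omega$ be a skew-symmetric matrix on $R$ with distinct new indeterminates above the diagonal. Obtain $K'$ from $K$ by adding $\Omega$ to the block $K[R]$. By (2),
$$\operatorname{pf}K'[Y_X\cup R]=\sum_{Z\subseteq R}\pm\operatorname{pf}K[Y_X\cup Z]\,\operatorname{pf}\Omega[R\setminus Z].$$
Whenever the first factor of a term is nonzero, $|R\setminus Z|$ is even, so the second factor is nonzero too. Different terms have no monomial in common. Hence $C\cup\tau(X)\in\mathcal G$ if and only if $K'[Y_X\cup R]$ is nonsingular.

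For each $e\in S'\setminus C$, rename the index $e$ as $e^*$. Then add a new index $e$ whose only nonzero entries are $K'_{ee^*}=-K'_{e^*e}=1$. In a principal Pfaffian containing $e^*$, including $e$ has the effect of deleting $e^*$. Taking
$$T=R\cup(S'\cap C)\cup\{e^*\mid e\in S'\setminus C\}$$
and discarding the indices in $C\setminus S'$ proves assertion 1.

For assertion 2, the first family is obtained by deleting $u_1$ and $u_2$, and the second by moving them into $T$. For the third, move them into $T$, add a new indeterminate $\omega$ to the entry $(u_1,u_2)$, and subtract it from the entry $(u_2,u_1)$. The Pfaffian associated with $X$ becomes the old Pfaffian for $X\cup\{u\}$ plus or minus $\omega$ times the old Pfaffian for $X$. □

Let $\Sigma_*$ consist of the empty set and all four-element subsets of $\{1,\dots,6\}$. It has $16$ members.

**Lemma 5.3.** The family $\Sigma_*$ is not Pfaffian.

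*Proof.* Suppose that $K$ and $T$ represent it. Since $\emptyset\in\Sigma_*$, the matrix $K[T]$ is nonsingular. Passing to its Schur complement, we may assume that $T=\emptyset$.

Divide $K$ into $2\times2$ blocks $K_{ij}$ according to the pairs. As $\Sigma_*$ has no set of size one or two, we have $K_{ii}=0$ and $\det K_{ij}=0$. For $i<j$, write $K_{ij}=g_{ij}g_{ji}^\top$, where the two vectors are either both zero or both nonzero.

Call a cycle on $\{1,\dots,6\}$ *proper* if, at each of its vertices $i$ with neighbours $j$ and $l$, the vectors $g_{ij}$ and $g_{il}$ are linearly independent. Apply (3) to the principal submatrix formed by three or four pairs, placing $g_{ij}$ in the coordinates of pair $i$. A term is nonzero exactly when each pair receives two independent vectors. Thus the nonzero terms correspond to the proper cycles through all the chosen pairs. For three pairs there is only one term, so no triangle is proper. For four pairs the Pfaffian is nonzero, so every four vertices carry a proper 4-cycle.

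In particular, any three of the five vectors $g_{12},\dots,g_{16}$ span the plane. If one of them is zero, the other four are pairwise independent. If none is zero, each direction occurs at most twice. In both cases, three of them are pairwise independent.

Relabel so that these are $g_{12},g_{13},g_{14}$ and so that $1,2,3,4$ is a proper cycle. Since $g_{13}\ne0$, we have $g_{31}\ne0$. The vectors $g_{32}$ and $g_{34}$ are independent, so $g_{31}$ is independent of at least one of them, say $g_{32}$. The vectors $g_{21}$ and $g_{23}$ are also independent, because the 4-cycle is proper. Hence the triangle $1,2,3$ is proper, a contradiction. □

*Proof of Theorem 5.1.* Take $k$ disjoint blocks of six variables. Let $\Sigma_*^k$ be the family of assignments whose restriction to each block belongs to $\Sigma_*$.

We claim that a Pfaffian subfamily $\Sigma$ of $\Sigma_*^k$ has at most $15^k$ members. By Lemma 5.2, the projection of $\Sigma$ to the first block is Pfaffian. By Lemma 5.3, it has at most $15$ members. Fixing any one of them gives a Pfaffian subfamily of $\Sigma_*^{k-1}$, again by Lemma 5.2. The claim follows by induction.

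The family $\Sigma_*^k$ is the set of satisfying assignments of a CNF formula with $48k$ clauses of length six. Let $L_k$ be the matrix that Theorem 3.1 gives for this formula. It has the stated order and diagonal, and $\mathcal F(L_k)$ is simultaneous by Lemma 2.1.

Suppose that $\mathcal F(L_k)=\mathcal G_1\cup\dots\cup\mathcal G_h$, where each $\mathcal G_i$ is projected linear. The families
$$\{X\cap\Xi\mid C\cup\tau(X)\in\mathcal G_i\}\qquad(i=1,\dots,h)$$
are Pfaffian by Lemma 5.2. By property 4 of Theorem 3.1, their union is $\Sigma_*^k$. Hence $16^k\le h\cdot15^k$. □

## 6 Related classes of matrices

We finally consider matrices whose symmetric part need not be diagonal. The argument of [11] extends directly to the semidefinite case.

**Proposition 6.1.** If the symmetric part of a rational matrix $L$ is semidefinite, then $\mathcal F(L)$ is projected linear, and the bipartite problem with constraint $\mathcal F(L)$ is solvable in polynomial time.

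*Proof.* Replacing $L$ by $-L$ if necessary, write $L=K+BDB^\top$, where $K$ is skew-symmetric and $D$ is a positive diagonal matrix on a new index set $W$. Put
$$K'=\begin{pmatrix}K&B\\-B^\top&O\end{pmatrix}.$$
Add $D^{-1}$ to the lower right block of $K'$. Evaluating the minor on $Y\cup W$ by a Schur complement, and also by the diagonal expansion in [11, Lemma 3.1], gives
$$\det L[Y]=\sum_{Z\subseteq W}\det D[Z]\,\det K'[Y\cup Z].$$
All the terms are nonnegative. Thus $\mathcal F(L)$ has the form (4) with $S=\emptyset$ and $R=W$, and [11, Theorem 5.2] applies. □

In linear complementarity, a standard generalization of positive semidefinite matrices is the class of sufficient matrices [6]. A matrix $P$ is *column sufficient* if $x_i(Px)_i\le0$ for all $i$ implies $x_i(Px)_i=0$ for all $i$. It is *sufficient* if both $P$ and $P^\top$ are column sufficient. The lower bounds apply to this class as well.

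**Corollary 6.2.** The lower bounds of Theorems 4.1 and 5.1 also hold for simultaneous delta-matroids $\mathcal F(P)$, where $P$ is a rational sufficient matrix with nonnegative principal minors.

*Proof.* Obtain $P$ by negating row $r$ of the matrix $L$ in Theorem 3.1. Then $\mathcal F(P)=\mathcal F(L)$, and all principal minors of $P$ are nonnegative.

Suppose that $x\ne0$ satisfies $x_i(Px)_i\le0$ for all $i$. Let $Y$ be the support of $x$, and put $d_i=-(Px)_i/x_i\ge0$ for $i\in Y$. Then $P[Y]+\operatorname{diag}(d_i)$ annihilates $x_Y$, so
$$0=\sum_{Z\subseteq Y}\det P[Y\setminus Z]\prod_{i\in Z}d_i .$$
Every term must vanish. If some $d_i$ were positive, both $P[Y]$ and $P[Y\setminus\{i\}]$ would be singular. This is impossible, since all singular principal submatrices have the same order. Thus $P$ is column sufficient, and the same argument applies to $P^\top$. □

Table 1 summarizes the complexity results.

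**Table 1.** Bipartite matching with constraint $\mathcal F(L)$ on one vertex side.

| Matrix $L$ | Family $\mathcal F(L)$ | Complexity |
|---|---|---|
| skew-diagonal, nonnegative diagonal | projected linear | polynomial [11] |
| semidefinite symmetric part | projected linear | polynomial (Proposition 6.1) |
| skew-diagonal, one diagonal entry negative and the others positive | assumed simultaneous | NP-hard (Theorem 4.1) |
| sufficient | assumed simultaneous | NP-hard (Corollary 6.2) |
| skew-diagonal, diagonal $(1,-1,0,\dots,0)$ | no assumption | NP-hard (Theorem 4.2) |

Theorem 4.1 uses many positive diagonal entries, while Theorem 4.2 gives up the exchange axiom. We leave open the complexity of the problem when $\mathcal F(L)$ is simultaneous and the number of nonzero diagonal entries of the skew-diagonal matrix $L$ is bounded.
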